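# Sharp $L_\infty$ Convergence of Eigenvectors in the DCBM without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hou, Yao, Bai, Hu and Zheng showed that the leading eigenvectors of a dense weighted degree corrected block model (DCBM) have $L_\infty$ error $o(n^{-1}\log n)$ when the weights have four moments. We prove an $L_\infty$ bound that needs no moment, tail or sparsity condition. The laws of the weights may change arbitrarily with $n$, and the constants do not depend on them. For identically distributed symmetric noise $B$ of any law, the bound covers every eigenvalue of modulus at least $(1+\delta)\|B\|$. For such noise we also determine the error up to a factor $1+o(1)$ as soon as the eigengap dominates $\|B\|$. In the original model we obtain necessary and sufficient moment conditions for a scale of almost sure rates, and the exact constant in the optimal rate $n^{-1}\sqrt{\log n}$.

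*Keywords:* community detection, spectral clustering, degree corrected block model, heavy tails, random matrix theory.

## 1. Introduction

Spectral methods detect communities by clustering the rows of a few eigenvectors of the adjacency matrix. To label every node correctly, one must control these eigenvectors in the $L_\infty$ norm. Weighted networks make this difficult, since their edges can be sparse and heavy-tailed at once.

Write the adjacency matrix as $A=S+B$, with $S$ of low rank and $B$ the noise. The main theorem of Liu et al. [13] treats a weighted version of the DCBM of [8]. It assumes eigenvalues and eigengaps of order $n$, and entries dominated by one random variable with a finite fourth moment. Its conclusion is an almost sure error of $o(n^{-1}\log n)$.

Much more is known for light tails; early results include [4, 7]. For entries of variance $\sigma^2$ bounded by a multiple of $\sigma\sqrt{n/\log n}$, and signal $\lambda\gtrsim\sigma\sqrt{n\log n}$, the error is $O(\sigma\sqrt{\log n}/\lambda)$ [6, Chapter 4]. Chang and Cape [5] find its limit law for Gaussian noise. Liu, Wang and Wang [12] treat heterogeneous sub-Gaussian noise in which no entry dominates its row. Pensky [14] gives upper bounds that allow heavy tails.

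The closest general results are those of Abbe, Fan, Wang and Zhong [1] and Lei [11]. Both assume a concentration inequality for weighted row sums of $B$, expressed through the $\ell_2$ and $\ell_\infty$ norms of the weights. The eigengap they require and the bound they deliver depend on that inequality, which has to be supplied for each law. For binary entries, both need expected degrees at least of order $\log n/\log\log n$ [11, Table 1].

For the spectral norm, Seginer [16] gave a single answer for all laws: a centered i.i.d. matrix has the norm of its longest row or column, up to a universal factor. We prove a counterpart for the $L_\infty$ error of eigenvectors.

- Theorem 3.1 bounds and linearizes the error for independent entries of arbitrary laws, with no concentration hypothesis.
- Theorem 3.2 shows that the bound is attained for every symmetric law. The linearization then has *relative* $L_\infty$ error $O(\|B\|/\mathrm{gap}+n^{-1/4})$.
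- Corollary 3.1 returns to the model of [13] and finds the exact moment condition for each rate, including the one stated there.

Section 2 describes the model, and Section 3 contains the main results. Section 4 applies them to clustering. The proofs are in the Appendix.

*Notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $Y$, $Y(i)$ is its $i$th row and $\|Y\|_\infty=\max_i\|Y(i)\|$. With at most $K$ columns, this is within a factor $\sqrt K$ of the norm used in [13]. We fix $K,M,D\ge1$ and $\delta\in(0,1]$. Positive constants $C,c$ depend only on these four numbers, and $n\ge C$ throughout. In statements about a fixed law, constants may also depend on that law.

## 2. Models

### 2.1. The population matrix

**Assumption 1.** $S=Q\Lambda Q'$ is non-random of rank $K$, where $\Lambda$ is diagonal, the $n\times K$ matrix $Q$ has orthonormal columns, and $\|Q\|_\infty\le M/\sqrt n$.

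In the DCBM, $S_{ij}=\theta(i)\theta(j)P_{g(i)g(j)}$. Here $g(i)\in\{1,\dots,K\}$ is the label of node $i$, $\theta(i)>0$, and $P$ is symmetric and nonsingular. Let $\theta_k$ be the restriction of $\theta$ to community $k$. The vectors $\theta_k/\|\theta_k\|$ form an orthonormal basis of the range of $S$, so
$$Q(i)=\frac{\theta(i)}{\|\theta_{g(i)}\|}\,O(g(i))\tag{2.1}$$
for an orthogonal $K\times K$ matrix $O$. Assumption 1 therefore holds if $\theta$ is bounded and $\|\theta_k\|^2\ge cn$ for each $k$. The same bound on $Q$ is used in [13]. We put no restriction on the size of $P$.

Let $\gamma_1,\dots,\gamma_s$ be the distinct nonzero eigenvalues of $S$. Let $Q_t$ consist of the columns of $Q$ belonging to $\gamma_t$, and let $\Delta_t$ be the distance from $\gamma_t$ to the other eigenvalues of $S$, including $0$. Let $U_t$ have the same size as $Q_t$ and consist of orthonormal eigenvectors of $A$ for the eigenvalues closest to $\gamma_t$. Put $T_t=Q_t'U_t$.

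### 2.2. The noise

**Assumption 2.** $B=(b_{ij})$ is symmetric, with non-random diagonal and independent entries above it. There is a symmetric random variable $X$ such that
$$\mathbb P(|b_{ij}|>x)\le M\,\mathbb P(|X|>x),\qquad x\ge0,\ i\ne j.$$

This is the domination condition of [13] with the moment requirement removed. All the laws may depend on $n$.

Let $X_1,\dots,X_n$ be independent copies of $X$. Choose numbers $r,w\ge0$ with
$$\mathbb P\Big(\sum_jX_j^2>r^2\Big)\le n^{-1/2},\qquad \mathbb P\Big(\Big|\sum_jX_j\Big|>w\Big)\le n^{-1/2},\qquad \max_{i\ne j}\big|\mathbb E\,b_{ij}1_{\{|b_{ij}|\le r\}}\big|\le\frac rn.\tag{2.2}$$
Such numbers always exist, since $\mathbb E|b|1_{\{|b|\le r\}}=o(r)$ as $r\to\infty$ for any random variable $b$. The last condition is automatic for symmetric entries. Define
$$\rho=\|B\|+r,\qquad \omega=\rho+w,\qquad b^*=\max_{i,j}|b_{ij}|.$$

For example, suppose that the off-diagonal entries are centered, $X$ is fixed, and $\mathbb E|X|^\alpha<\infty$ for some $\alpha\ge2$. Then we may take
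$$r=C\big(\sqrt n+n^{3/(2\alpha)}\log n\big),\qquad w=C\big(\sqrt{n\log n}+n^{3/(2\alpha)}\log n\big).\tag{2.3}$$
Indeed, truncation at $Cn^{3/(2\alpha)}$ changes $(X_j)$ with probability at most $n^{-1/2}/2$, and Bernstein's inequality applies to the truncated sums. The mean in (2.2) is at most $M\mathbb EX^2/r$ in modulus.

## 3. $L_\infty$ convergence of eigenvectors

We need two lemmas about $B$, both under Assumption 2. The first is a consequence of Seginer's theorem and serves to evaluate $\rho$.

**Lemma 3.1.** With probability at least $1-n^{-D}$, we have $\rho\le C(r+b^*)$.

**Lemma 3.2.** Let $f\in\mathbb R^n$ be non-random with $\|f\|_\infty\le1$, and put $F(z)=z(z-B)^{-1}f$. With probability at least $1-n^{-D}$, we have $\|Bf\|_\infty\le C\omega$ and
$$\|F(z)-f\|_\infty\le\frac{C\omega}{|z|},\qquad \Big\|F(z)-f-\frac{Bf}z\Big\|_\infty\le\frac{C\rho\,\omega}{|z|^2}$$
for all complex $z\ne0$ with $|z|\ge\|B\|+\delta\rho$.

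**Remark 3.1.** Lemma 3.2 is the main step. Removing a row to gain independence is the leave-one-out method [1, 17], and several rows are removed in [3]. Isolating the large entries is standard for heavy-tailed matrices [2]. The new ingredient is to control the whole decreasing rearrangement of $F(z)$, in a norm adapted to the law. A counting argument handles all but the largest coordinates. Those are handled by removing entire clusters of large entries.

**Theorem 3.1 ($L_\infty$ convergence for arbitrary laws).** Under Assumptions 1 and 2, the following statements hold with probability at least $1-n^{-D}$.

(i) Every unit eigenvector $\eta$ of $A$ whose eigenvalue $l\ne0$ satisfies $|l|\ge\|B\|+\delta\rho$ obeys
$$\|\eta-QQ'\eta\|_\infty\le\frac{C\omega}{|l|\sqrt n}.$$

(ii) If $\Delta_t\ge2\|B\|+\delta\rho$, then
$$\|U_t-Q_tT_t\|_\infty\le\frac C{\sqrt n}\Big(\frac{\omega}{|\gamma_t|}+\frac{\|B\|}{\Delta_t}\Big),\tag{3.1}$$
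$$\Big\|U_t-Q_tT_t-\frac{BQ_tT_t}{\gamma_t}\Big\|_\infty\le\frac C{\Delta_t\sqrt n}\Big(\frac{\rho\,\omega}{\Delta_t}+\|Q'BQ\|\Big).\tag{3.2}$$

Part (i) involves neither the gaps between the $\gamma_t$ nor the condition number of $S$. For lower bounds we use the condition
$$\min_i\|Q_t(i)\|\ge\frac1{M\sqrt n}.\tag{3.3}$$

**Theorem 3.2 (Sharpness for every symmetric law).** Let the $b_{ij}$, $i<j$, be independent copies of any symmetric $X$, whose law may depend on $n$. Let $b_{ii}=0$, and take the smallest $r,w$ in (2.2). Suppose that Assumption 1 and (3.3) hold and that $|\gamma_t|\le M\Delta_t$. Then, with probability at least $1-Cn^{-1/4}$,
$$\rho\le C\|B\|,\qquad c\,\omega\le\sqrt n\,\|BQ_t\|_\infty\le C\omega,$$
and, if $\Delta_t\ge3\|B\|$,
$$\Big|\,|\gamma_t|\,\|U_t-Q_tT_t\|_\infty-\|BQ_t\|_\infty\Big|\le C\Big(\frac{\|B\|}{\Delta_t}+n^{-1/4}\Big)\|BQ_t\|_\infty.\tag{3.4}$$

For such noise the error therefore has exact order $\omega/(|\gamma_t|\sqrt n)$ once $\Delta_t\ge C\|B\|$. Since $\rho\le C\|B\|$, Theorem 3.1(i), applied with $\delta/C$ in place of $\delta$, covers every nonzero eigenvalue with $|l|\ge(1+\delta)\|B\|$.

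**Remark 3.2.** One cannot take $\delta=0$. Let $S=n^{-2}\mathbf 1\mathbf 1'$, and let $X=\pm1$ with probability $n^{-2}$ each and $X=0$ otherwise. Then $r=w=0$. With probability bounded away from zero, $B$ has exactly one nonzero pair of entries. In that case $\omega=\|B\|=1$ and the top eigenvalue of $A$ is at least $1$, but its eigenvector has two coordinates of modulus $2^{-1/2}+o(1)$.

We now specialize to the setting of [13].

**Corollary 3.1.** Let Assumptions 1 and 2 hold with a fixed $X$, and suppose that $\|S\|\le Mn$ and $\Delta_t\ge n/M$. Let $B$ be the $n\times n$ corner of one infinite array with bounded diagonal and centered off-diagonal entries. Put $e_n=\|U_t-Q_tT_t\|_\infty$.

(i) Each condition below implies the corresponding rate almost surely.

| Moment condition | Rate |
|---|---|
| $\mathbb E[X^4/\log^2(e+\lvert X\rvert)]<\infty$ | $e_n=O(n^{-1}\sqrt{\log n})$ |
| $\mathbb E[X^4/\log^{4\beta}(e+\lvert X\rvert)]<\infty$, $\ \beta>1/2$ | $e_n=o(n^{-1}\log^\beta n)$ |
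| $\mathbb E\lvert X\rvert^\alpha<\infty$, $\ 2\le\alpha<4$ | $e_n=o(n^{2/\alpha-3/2})$ |

(ii) Suppose that the off-diagonal entries are identically distributed, $|X|$ has the law of $|b_{12}|$, and (3.3) holds. If one of the conditions fails, the corresponding rate holds with probability zero.

(iii) Assume the first condition in the table. Let $\sigma_i^2$ be the largest eigenvalue of the covariance matrix of $(BQ_t)(i)$. Suppose that $\max_i\sigma_i\to\sigma>0$ and that, for each $\varepsilon>0$, eventually at least $n/\log^2n$ indices satisfy $\sigma_i\ge\sigma-\varepsilon$. Then
$$\frac{|\gamma_t|\,e_n}{\sqrt{2\log n}}\to\sigma\quad\text{in probability}.$$
The conditions on the $\sigma_i$ hold, in particular, when all off-diagonal entries have variance $\sigma^2$.

**Remark 3.3.** The rate of [13] is the case $\beta=1$. The first condition in the table is familiar from the law of the logarithm for arrays [15]. For a fixed law and a signal this strong, upper bounds can also be derived from [1, 6, 11] by truncation. The main gain over those works is that Theorems 3.1 and 3.2 hold uniformly over all laws and down to the scale $\|B\|$. For non-identically distributed entries, we do not claim that (3.1) is always attained.

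## 4. Spectral clustering

Let $U$ contain orthonormal eigenvectors of $A$ for the $K$ eigenvalues of largest modulus. The algorithm of [13] is based on the normalized rows $\mu_i=U(i)/\|U(i)\|$.

**Theorem 4.1.** Consider a DCBM satisfying Assumptions 1 and 2, with $\min_i\|Q(i)\|\ge1/(M\sqrt n)$. Put $\lambda=\min_t|\gamma_t|$. With probability at least $1-n^{-D}$, if $\lambda\ge C\omega$, then
$$\max_{i,j}\Big|\,\|\mu_i-\mu_j\|-\sqrt2\cdot1_{\{g(i)\ne g(j)\}}\Big|\le\frac{C\omega}\lambda .$$

When $\lambda/\omega$ exceeds a large constant, joining the nodes with $\|\mu_i-\mu_j\|<1/\sqrt2$ thus recovers the communities exactly. No gaps between the $\gamma_t$ are needed. For the noise of Corollary 3.1 and $\lambda\ge cn$, a finite second moment gives $\omega=o(n)$ almost surely, and hence exact recovery for all large $n$.

## Appendix A. Proofs

Throughout, $p=\log n$. We apply lemmas with a larger $D$ when a union bound requires it. Besides Bernstein's inequality, we use the following results.

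**(T1)** (Lévy's inequality and contraction [10, Chapters 2 and 4].) Let $\xi_j$ be independent and symmetric, and let $|c_j|\le1$, where $c_j$ may depend on $|\xi_j|$. Then both $\mathbb P(\max_k|\sum_{j\le k}\xi_j|>x)$ and $\mathbb P(|\sum c_j\xi_j|>x)$ are at most $2\mathbb P(|\sum\xi_j|>x)$.

**(T2)** ([10, Lemma 4.6].) Let $(\xi_j)$ and $(\tilde\xi_j)$ be sequences of independent symmetric variables with $\mathbb P(|\xi_j|>x)\le M\mathbb P(|\tilde\xi_j|>x)$ for all $x>0$. Then $\mathbb E\|\sum\xi_jy_j\|^h\le M^h\,\mathbb E\|\sum\tilde\xi_jy_j\|^h$ for $h\ge1$ and vectors $y_j$ in a normed space.

**(T3)** (Seginer [16].) If $Y$ is $n\times n$ with i.i.d. symmetric entries and $h\le2\log n$ is an even positive integer, then $\mathbb E\|Y\|^h\le C^h\,\mathbb E\max_i\|Y(i)\|^h$, with $C$ universal.

**(T4)** (Kolmogorov's lower bound [10, Lemma 8.1].) Let $Z_n$ be a sum of independent centered variables bounded by $o(p^{-1/2})$, with variance $s_n^2\ge c$. For $\varepsilon\in(0,1)$, eventually $\mathbb P(Z_n>(1-\varepsilon)s_n\sqrt{2p})\ge n^{-1+\varepsilon}$.

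### A.1. The resolvent of a normalized matrix

**Lemma A.1.** Let $\nu,\kappa\ge1$. Let $H$ be real symmetric, with non-random diagonal and independent entries above it. Suppose that for $i\ne j$,
$$|\mathbb Eh_{ij}|\le\frac1n,\qquad \mathbb Ee^{ph_{ij}^2}\le1+\frac pn,\qquad \mathbb E\cosh\frac{ph_{ij}}\nu\le1+\frac pn.\tag{A.1}$$
Then for non-random $z\in\mathbb C$ and $f\in\mathbb R^n$ with $|z|\le\kappa$ and $\|f\|_\infty\le1$,
$$\mathbb P\big(\|H\|\le|z|-1/\kappa,\ \ \|(z-H)^{-1}f\|_\infty>C\nu\big)\le n^{-D},$$
where $C$ depends only on $\kappa$ and $D$.

*Proof.* Since $\cosh x\le e^{x^2}$, the second condition in (A.1) implies the third with $\nu=\sqrt p$. We may therefore assume $\nu\le\sqrt p$. Put $\tau=\nu/\sqrt p$. Then (A.1) gives $\mathbb Eh_{ij}^2\le\min(1,2\tau^2)/n$.

For $x\in\mathbb C^n$, let $x_1^*\ge\dots\ge x_n^*$ be the moduli of its coordinates in decreasing order. Define
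$$s_k=\log(en/k),\qquad \phi_k=1+\tau\sqrt{s_k},\qquad N(x)=\max_k x_k^*/\phi_k .$$
Then $\|x\|_\infty\le3\nu N(x)$. It suffices to bound $N((z-H)^{-1}f)$ by a constant.

*Step 1: rows against a fixed vector.* Write $Z_i(x)=\sum_{j\ne i}h_{ij}x_j$. First let $x$ be real and non-random with $N(x)\le1$. Put
$$\psi(t)=\sum_{j\ne i}\mathbb E\big(\cosh(th_{ij}x_j)-1\big),\qquad t_0=\frac p{4\nu}=\frac{\sqrt p}{4\tau}.$$
Comparing power series gives $\cosh(ab)-1\le(e^{a^2}-1)(e^{b^2}-1)$. As $\phi_k\le2\max(1,\tau\sqrt{s_k})$, it follows that
$$\cosh(t_0h\phi_k)-1\le\big(\cosh(ph/\nu)-1\big)+(e^{ph^2}-1)(e^{s_k/4}-1).$$
Since $\sum_ke^{s_k/4}\le\frac43e^{1/4}n\le2n$, we obtain $\psi(t_0)\le2p$. The function $\psi$ is a power series in $t^2$ with nonnegative coefficients. Hence, for $|t|\le t_0$,
$$\psi(t)\le\min\Big\{2p(t/t_0)^2,\ \ \tau^2t^2\|x\|^2/n+2p(t/t_0)^4\Big\}.$$
Also, $e^u\le1+u+2(\cosh u-1)$ gives
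$$\log\mathbb Ee^{tZ_i(x)}\le|t|\,\|x\|/\sqrt n+2\psi(t).$$

We draw two consequences for non-random complex $x$, treating real and imaginary parts separately.

First, suppose that $N(x)\le1$, $\|x\|\le\varepsilon\sqrt n$ with $0<\varepsilon\le1$, and $1\le s\le\varepsilon^4p/256$. The choice $t=\sqrt s/(\varepsilon\tau)\le t_0$ gives $\psi(t)\le3s$. By Chernoff's bound,
$$\mathbb P\big(|Z_i(x)|>24\varepsilon(1+\tau\sqrt s)\big)\le4e^{-6s}.\tag{A.2}$$

Second, suppose that $x$ vanishes on a set $I$ with $|I|\le d$. Then the $Z_i(x)$, $i\in I$, are independent. For real $x$ with $N(x)\le1$ and a unit vector $u\in\mathbb R^I$,
$$\log\mathbb E\exp\big(t_0u'(Hx)_I\big)\le t_0\sqrt{d/n}\,\|x\|+4p.$$
Take a $1/2$-net of the unit sphere with at most $5^d$ points. With $C_1=16(D+8)$, homogeneity gives, for every complex $x$ vanishing on $I$,
$$\mathbb P\Big(\|(Hx)_I\|>C_1\nu N(x)+4\sqrt{d/n}\,\|x\|\Big)\le2\cdot5^dn^{-D-4}.\tag{A.3}$$
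It matters below that $C_1$ does not depend on $d$.

*Step 2: removing rows.* Let $\Omega=\{\|H\|\le|z|-1/\kappa\}$. On $\Omega$, put $G=(z-H)^{-1}$, $v=Gf$ and $a=N(v)$.

For a set $I$, let $v^{(I)}$ equal $(z-H_{I^cI^c})^{-1}f_{I^c}$ on $I^c$ and zero on $I$. Set $v^{(I)}=0$ if the inverse does not exist. This vector is independent of the rows of $H$ indexed by $I$.

Put $\xi=f_I+(Hv^{(I)})_I$. On $\Omega$, block elimination gives
$$v_{I^c}-v^{(I)}_{I^c}=(z-H_{I^cI^c})^{-1}H_{I^cI}v_I,\qquad \xi=\big(z-H_{II}-H_{II^c}(z-H_{I^cI^c})^{-1}H_{I^cI}\big)v_I.$$
The last matrix is the inverse of $G_{II}$. The matrix $H$ and both resolvents have norm at most $\kappa$. Therefore
$$v_I=G_{II}\xi,\qquad \|\xi\|\le3\kappa^3\|v_I\|,\qquad \|v-v^{(I)}\|\le2\kappa^2\|v_I\|,\qquad \|v\|,\|v^{(I)}\|\le\kappa\sqrt n.\tag{A.4}$$

*Step 3: all but the largest coordinates.* Fix $\varepsilon\in(0,1)$. Put $\varepsilon'=\varepsilon/(27\kappa)$ and $\zeta=\zeta(\varepsilon)=(\varepsilon')^4/512$. We claim that on $\Omega$, outside an event of probability $n^{-D-1}$,
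$$a\ge\kappa/\varepsilon'\quad\Longrightarrow\quad v_k^*\le\varepsilon a\phi_k\ \text{ for all }k\ge n^{1-\zeta}.\tag{A.5}$$

For non-random $x$, let $\mathsf q_{ik}(x)$ be the least $y\ge0$ such that $\mathbb P(|Z_i(x)|>y)\le k/(8n)$. This is a deterministic function of $x$. Let $m=\lceil p^2\rceil$. Call an $m$-set $I$ *$k$-bad* if
$$|Z_i(v^{(I)})|>\mathsf q_{ik}(v^{(I)})\quad\text{for all }i\in I.$$
Given $v^{(I)}$, these $m$ events are independent. For $k\ge\sqrt n$, the expected number of $k$-bad sets is thus at most
$$\binom nm\Big(\frac k{8n}\Big)^m\le\frac{(k/8)^m}{m!}\le4^{-m}\binom km.$$
By Markov's inequality, outside an event of probability $2n4^{-m}\le n^{-D-1}$, fewer than $\frac12\binom km$ sets are $k$-bad, for every $k\ge\sqrt n$.

Fix such an outcome in $\Omega$ with $a\ge\kappa/\varepsilon'$, and fix $k\ge n^{1-\zeta}$. Let $J$ index the $k$ largest coordinates of $v$ in modulus. Every row of $G$ has norm at most $\kappa$. So the average of $\sum_{i\ne j\in I}|G_{ij}|^2$ over the $m$-subsets $I$ of $J$ is at most $m^2\kappa^2/k$, and for at least half of them the sum is at most $2m^2\kappa^2/k$.

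One of these subsets, say $I$, is not $k$-bad. Choose $i\in I$ with $|Z_i(v^{(I)})|\le\mathsf q_{ik}(v^{(I)})$. We have $\|v_I\|\le3\sqrt m\,\nu a\le Cp^{3/2}a$. Splitting the $i$th row of $v_I=G_{II}\xi$ into its diagonal and off-diagonal parts gives
$$v_k^*\le|v_i|\le\kappa\big(1+\mathsf q_{ik}(v^{(I)})\big)+Cp^{7/2}k^{-1/2}a.\tag{A.6}$$

To bound the quantile, regard the realized vectors $x=v$ and $y=v^{(I)}-v$ as non-random arguments of $Z_i$. We have $N(x)=a$ and $\|x\|\le\varepsilon'a\sqrt n$. By (A.2) with $s=s_k$,
$$\mathbb P\big(|Z_i(x)|>24\varepsilon'a\phi_k\big)\le4e^{-6s_k}\le k/(16n).$$
Moreover $\mathbb E|Z_i(y)|^2\le2\|y\|^2/n\le Cp^3a^2/n$, so $\mathbb P(|Z_i(y)|>\varepsilon'a)\le k/(16n)$ for large $n$. Hence $\mathsf q_{ik}(v^{(I)})\le25\varepsilon'a\phi_k$. Now (A.6) gives $v_k^*\le27\kappa\varepsilon'a\phi_k$, which proves (A.5).

*Step 4: the largest coordinates.* Keep $\varepsilon$ and $\zeta$, and put $\beta=\zeta/(6\kappa^3C_1)$. Join $i\ne j$ by an edge if $|h_{ij}|>\beta$. By (A.1), each edge has probability at most $n^{-1-\beta^2/2}$ for large $n$. Counting spanning trees, the expected number of connected $k$-sets is at most
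$$\binom nk k^{k-2}n^{-(k-1)(1+\beta^2/2)}\le e^kn^{1-(k-1)\beta^2/2}.\tag{A.7}$$
Let $d=\lceil2(D+3)/\beta^2\rceil$. Outside an event of probability $n^{-D-1}$, all components have at most $d$ vertices. The expected number of nonempty connected sets of size at most $d$ is at most $2n$.

Fix $I$ with $|I|\le d$, and let $k_0=\lceil n^{1-\zeta}\rceil$. Write $v^{(I)}=x+y$, where $y$ keeps the $2k_0$ coordinates of largest modulus, with ties broken by index. Let $\tilde H$ have entries $\tilde h_{ij}=h_{ij}1_{\{|h_{ij}|\le\beta\}}$. We claim that with probability at least $1-n^{-D-3}$,
$$\|(Hx)_I\|\le C_1\nu N(x)+4\sqrt{d/n}\,\|x\|,\qquad \|(\tilde Hy)_I\|\le C_1\beta\zeta^{-1}\|y\|_\infty.\tag{A.8}$$

Condition on $v^{(I)}$. The first bound is (A.3). For the second, take $y$ real with $\|y\|_\infty\le1$, a unit vector $u\in\mathbb R^I$, and $t=\zeta p/(2\beta)$. We have $|\mathbb E\tilde h_{ij}|\le2/(\beta n)$. The inequality $e^b\le1+b+b^2e^{|b|}$ gives
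$$\log\mathbb E\exp\big(tu'(\tilde Hy)_I\big)\le2k_0d\Big(\frac{2t}{\beta n}+\frac{t^2n^{\zeta/2}}n\Big)\le1.$$
Thus $u'(\tilde Hy)_I$ exceeds $2(D+4)\beta/\zeta$ with probability at most $en^{-D-4}$. The net used for (A.3) completes the proof of (A.8).

Whether $I$ is connected depends only on $H_{II}$, whereas (A.8) does not involve $H_{II}$. By independence, (A.8) holds for all connected sets of size at most $d$, outside an event of probability $2n\cdot n^{-D-3}$.

Work on $\Omega$, outside all these exceptional events, and suppose that $a\ge\kappa/\varepsilon'$. Let $I$ be a component that maximizes $\|v_I\|$, and call the maximum $W$. Then
$$\|v\|_\infty\le W\le3\sqrt d\,\nu a .$$
No edge leaves $I$, so $(Hy)_I=(\tilde Hy)_I$. By (A.4), $\|y\|_\infty\le3\kappa^2W$. By (A.4) and (A.5), for $k\le n-2k_0$,
$$x_k^*=(v^{(I)})^*_{k+2k_0}\le v^*_{k+k_0}+\frac{\|v-v^{(I)}\|}{\sqrt{k_0}}\le2\varepsilon a\phi_k .$$
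The remaining $x_k^*$ vanish, so $N(x)\le2\varepsilon a$. From $W\le\kappa\|\xi\|$ and (A.8),
$$W\le\kappa\big(\sqrt d+2C_1\varepsilon a\nu+4\kappa\sqrt d\big)+3\kappa^3C_1\beta\zeta^{-1}W.$$
The last term equals $W/2$. Consequently, if $a$ exceeds a constant depending only on $\varepsilon,\kappa,D$, then
$$\|v\|_\infty\le10\kappa^2\sqrt d+4\kappa C_1\varepsilon a\nu\le5\kappa C_1\varepsilon a\nu.\tag{A.9}$$

*Step 5: conclusion.* Let $\zeta_0=\zeta(1/2)$. Apply (A.5) with $\varepsilon=1/2$, and (A.9) with $\varepsilon=\sqrt{\zeta_0}/(10\kappa C_1)$. The exceptional events have total probability at most $n^{-D}$.

Suppose that $a$ exceeds the constants required in both. For $k\ge n^{1-\zeta_0}$, (A.5) gives $v_k^*\le a\phi_k/2$. For smaller $k$ we have $\phi_k\ge\sqrt{\zeta_0}\,\nu$, so (A.9) gives the same inequality. Hence $a\le a/2$, a contradiction. Therefore $a\le C$. ∎

### A.2. Reduction of an arbitrary law

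Let $L\ge r$ be positive, and write $[x]=\operatorname{sgn}(x)\min(|x|,L)$. We apply this operation to matrices entrywise.

**Lemma A.2.** The matrix $H=[B]/(4ML)$ satisfies (A.1) with $\nu=1+w/L$. Moreover,
$$\mathbb E\exp\Big(\frac p{8L^2}\sum_j[X_j]^2\Big)\le\sqrt n.\tag{A.10}$$

*Proof.* We use the stopping argument of Hoffmann-Jørgensen [9]. Put $Y_j=[X_j]$. By (T1), $\mathbb P(\max_k|\sum_{j\le k}Y_j|>w)\le4n^{-1/2}$.

Cut the sequence each time the sum since the previous cut exceeds $w$ in modulus. Each piece has a sum of modulus at most $w+L$. Given the past, a further cut occurs with probability at most $4n^{-1/2}$. The same argument applies to $\sum Y_j^2$, with threshold $r^2$.

Thus, for either $Z=|\sum Y_j|/(w+L)$ or $Z=\sum Y_j^2/(2L^2)$, we have $\mathbb P(Z>k)\le(4n^{-1/2})^k$ for all integers $k\ge0$. Hence
$$\mathbb Ee^{pZ/4}\le\sum_{k\ge0}n^{(k+1)/4}(4n^{-1/2})^k\le\sqrt n.$$
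This proves (A.10). Taking $n$th roots and using the symmetry of $Y_1$,
$$\mathbb E\exp\frac{pY_1^2}{8L^2}\le1+\frac pn,\qquad \mathbb E\cosh\frac{pY_1}{4(w+L)}\le1+\frac pn.$$

Let $\Phi(x)$ be $e^{x^2}-1$ or $\cosh x-1$. Assumption 2 gives $\mathbb E\Phi(c[b_{ij}])\le M\mathbb E\Phi(cY_1)$ for every $c>0$, and $\Phi(x/M)\le\Phi(x)/M^2$. The last two conditions in (A.1) follow.

Finally, (2.2) implies $\mathbb P(|X|>r)\le2n^{-3/2}$. So $|\mathbb E[b_{ij}]|\le r/n+2MLn^{-3/2}\le4ML/n$. ∎

We also need a decomposition for very large entries. Join $i\ne j$ if $|b_{ij}|>r$. Each edge has probability at most $2Mn^{-3/2}$. As in (A.7), with probability at least $1-n^{-D-1}$, all components have at most $d=d(D)$ vertices. Let $B_0$ be the block diagonal part of $B$ along these components. Then
$$B=B_0+B_1,\qquad \|B_0\|\le\min(\|B\|,db^*),\qquad \max_{i,j}|(B_1)_{ij}|\le r.\tag{A.11}$$

*Proof of Lemma 3.1.* Fix $L$ as above and an even $h\in[p,2p]$. Let $Y$ be an $n\times n$ matrix of independent copies of $[X]$. The diagonal of $[B]$ and the mean of its off-diagonal part have norm at most $CL$.

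Symmetrize the centered upper triangle and apply (T2). Then complete the triangle to $Y$ by Jensen's inequality. This gives $\mathbb E\|[B]\|^h\le C^h(L^h+\mathbb E\|Y\|^h)$. By (T3) and (A.10),
$$\mathbb E\|Y\|^h\le C^hn\,\mathbb E\Big(\sum_j[X_j]^2\Big)^{h/2}\le C^hn^{3/2}(h/2)!\,(8L^2/p)^{h/2}\le(CL)^h.$$
By Markov's inequality, $\|[B]\|\le CL$ with probability at least $1-n^{-D-2}$.

If $r>0$, apply this to every $L=2^jr$ in $[r,4nr]$. When $b^*<nr$, one such $L$ lies between $r+b^*$ and $2(r+b^*)$, and for it $[B]=B$. When $b^*\ge nr$, (A.11) gives $\|B\|\le(d+1)b^*$. ∎

*Proof of Lemma 3.2.* If $\rho=0$, then $B=0$ and there is nothing to prove. Otherwise put $R=\|B\|+\delta\rho\le2\rho$. We first show that
$$\sup_{|z|=R}\|F(z)\|_\infty\le C\omega/\rho.\tag{A.12}$$

Suppose that $\rho>n^2r$. In the operator norm on $\ell_\infty$, (A.11) bounds $(z-B_0)^{-1}$ by $\sqrt d/(\delta\rho)$ and $B_1$ by $\rho/n$. A Neumann series then bounds $(z-B)^{-1}$ by $C/\rho$. This gives (A.12), since $\omega\ge\rho$.

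For the case $\rho\le n^2r$, let $\kappa=16M/\delta$. Apply Lemmas A.1 and A.2 to all $L=2^jr$ in $[r,2n^2r]$ and all points of a $1/n$-net of the unit disc. There are $O(n^2\log n)$ such pairs, all non-random.

Now choose $L$ with $\rho\le L<2\rho$, so that $B=4MLH$. For $|z|=R$, the point $z_1=z/(4ML)$ satisfies $|z_1|\le1/2$ and $|z_1|-\|H\|\ge2/\kappa$. Moving $z_1$ to the nearest net point changes $(z_1-H)^{-1}f$ by at most $\kappa^2n^{-1/2}$. Since $F(z)=z_1(z_1-H)^{-1}f$, we get $\|F(z)\|_\infty\le C(1+w/L)\le C\omega/\rho$. This proves (A.12).

The functions $z(F(z)-f)$ and $z^2(F(z)-f-Bf/z)$ are holomorphic on $|z|>\|B\|$, including at infinity. By (A.12), the first is bounded by $C\omega$ on $|z|=R$. The maximum principle, applied to each coordinate, extends this bound to $|z|\ge R$. Its value at infinity gives $\|Bf\|_\infty\le C\omega$. The second function is then bounded by $C\rho\omega$ on the circle, and hence outside it. ∎

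### A.3. The main results

*Proof of Theorem 3.1.* Apply Lemma 3.2 to the $K$ columns of $\sqrt nQ/M$. By linearity, its bounds hold simultaneously for all $f$ in the range of $Q$, with an extra factor $C\|f\|/\sqrt n$.

For $(l,\eta)$ as in (i), put $\bar\eta=S\eta/l=\eta-B\eta/l$. This vector lies in the range of $Q$, has norm at most $2$, and satisfies $\eta=l(l-B)^{-1}\bar\eta$. Therefore
$$\|\eta-\bar\eta\|_\infty\le\frac{C\omega}{|l|\sqrt n},\qquad \Big\|\eta-\bar\eta-\frac{B\bar\eta}l\Big\|_\infty\le\frac{C\rho\,\omega}{l^2\sqrt n}.\tag{A.13}$$
The vector $QQ'\eta-\bar\eta=QQ'B\eta/l$ has $L_\infty$ norm at most $M\|B\|/(|l|\sqrt n)$. This proves (i).

For (ii), let $\eta$ be a column of $U_t$ with eigenvalue $l$, and put $x=Q_tQ_t'\eta$. Weyl's inequality gives $|l-\gamma_t|\le\|B\|$. Hence (A.13) applies, $|l|\ge|\gamma_t|/2$, and $l$ is at distance at least $\Delta_t/2$ from the other eigenvalues of $S$. Projecting $(l-S)\eta=B\eta$ onto eigenspaces of $S$ gives
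$$\|\eta-x\|\le\frac{2\|B\|}{\Delta_t},\qquad \|\bar\eta-x\|\le\frac{4\|Q'B\eta\|}{\Delta_t}.\tag{A.14}$$
As $\bar\eta-x$ lies in the range of $Q$, we have $\|\bar\eta-x\|_\infty\le M\|\bar\eta-x\|/\sqrt n$. Together with (A.13), this proves (3.1).

From (A.14) we also get
$$\|Q'B\eta\|\le\|Q'BQ\|+\frac{2\|B\|^2}{\Delta_t},\qquad \Big\|\frac{\bar\eta}l-\frac x{\gamma_t}\Big\|\le\frac{C\|B\|}{\Delta_t^2}.$$
Combining these with $\|BQ\|_\infty\le C\omega/\sqrt n$ and the second bounds in (A.13) and (A.14) proves (3.2). ∎

*Proof of Theorem 3.2.* By (3.3), some column $q$ of $Q_t$ satisfies $|q_j|\ge c/\sqrt n$ on a set $J$ of size $\lceil n/(2K)\rceil$.

By minimality, the events $\{\sum X_j^2\ge r^2\}$ and $\{|\sum X_j|\ge w\}$ each have probability at least $n^{-1/2}$. Split $\{1,\dots,n\}$ into at most $2K$ sets of size at most $|J|$, and use (T1). It follows that each of the events
$$\sum_{j\in J}X_j^2\ge cr^2,\qquad \sqrt n\,\Big|\sum_{j\in J}X_jq_j\Big|\ge cw$$
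has probability at least $cn^{-1/2}$. By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation in modulus with probability at least $3/16$. So the second statement also holds with $r$ in place of $w$.

The rows of $B_{J^cJ}$ are independent of each other and of $B_{J^cJ^c}$. For symmetric $Z$ and fixed $y$, we have $\mathbb P(|Z+y|\ge x)\ge\frac12\mathbb P(|Z|\ge x)$. Conditioning on $B_{J^cJ^c}$, we conclude that with probability at least $1-Ce^{-c\sqrt n}$,
$$\|B\|\ge cr,\qquad \sqrt n\,\|BQ_t\|_\infty\ge c(r+w).\tag{A.15}$$

Next, realize the $|b_{ij}|$ as one nonincreasing function of independent uniform variables $V_{ij}$, $i<j$. With probability at least $1-e^{-cn^{1/4}}$, the smallest $V_{ij}$ is at most $n^{-7/4}$.

For each pair, $\sum_{k\ne j}b_{ik}Q_t(k)$ is independent of $V_{ij}$. By (T1), its norm exceeds $M\sqrt K\,w/\sqrt n$ with probability at most $2Kn^{-1/2}$. The probability that this happens for some pair with $V_{ij}\le n^{-7/4}$ is thus at most $2Kn^{-1/4}$. Otherwise, the pair with the smallest $V_{ij}$ gives
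$$\sqrt n\,\|BQ_t\|_\infty\ge b^*/M-Cw.$$
With (A.15) and Lemma 3.1, this yields $\rho\le C\|B\|$ and $\omega\le C\sqrt n\|BQ_t\|_\infty$. The reverse bound on $\|BQ_t\|_\infty$ comes from Lemma 3.2.

Given all the $|b_{ij}|$, each entry of $Q'BQ$ has second moment at most $Cn^{-2}\sum b_{ij}^2\le C\|B\|^2/n$. Hence $\|Q'BQ\|\le n^{-1/4}\|B\|$ with probability at least $1-Cn^{-1/2}$.

Since $\rho\le C\|B\|$, the condition $\Delta_t\ge3\|B\|$ lets us apply (3.2) with a small fixed $\delta$. Finally, with $E=U_t-Q_tT_t$ we have $T_t'T_t=I-E'E$. By (A.14), the singular values of $T_t$ lie in $[1-C\|B\|^2/\Delta_t^2,\,1]$. This proves (3.4). ∎

*Proof of Corollary 3.1.* In the three cases, let $a_n$ be $\sqrt{n\log n}$, $\sqrt n\log^\beta n$ and $n^{2/\alpha}$, respectively. For each fixed $L>0$, the moment condition is equivalent to
$$\sum_nn\,\mathbb P(|X|>La_n)<\infty.\tag{A.16}$$

(i) Apply the Borel–Cantelli lemma to $\max_{j<n}|b_{nj}|$. This gives $b^*=o(a_n)$ almost surely. Use (2.3), with exponent $7/2$ in the first two cases, and Lemma 3.1. Then $\omega=O(a_n)$ almost surely in the first case, and $\omega=o(a_n)$ in the other two. In particular $\rho=o(n)$. So (3.1), with $D=2$, gives $e_n\le C\omega n^{-3/2}$ eventually.

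We record one more estimate. Suppose that $\mathbb EX^2<\infty$, so that $b^*\le n$ eventually. Each entry of $Q'BQ$ equals $\sum_{i<j}c_{ij}b_{ij}+O(1)$ with $|c_{ij}|\le C/n$. After truncation of the $b_{ij}$ at $n$, this sum has bounded mean, variance and summands. Bernstein's inequality gives
$$\|Q'BQ\|=O(\log n)\quad\text{a.s.}\tag{A.17}$$

(ii) All three rates imply $e_n=o(n^{-1/2})$. So if $\mathbb EX^2=\infty$, it suffices to treat $a_n=n$. In every case the series (A.16) then diverges for all $L$.

The strong law gives $\sum_{i,j}|b_{ij}|\le Cn^2$ eventually. Also $\|Q'BQ\|\le Ca_n$ eventually: use the preceding bound if $a_n=n$, and (A.17) otherwise.

Suppose that $e_n\le c_0/\sqrt n$, where $c_0\le1/2$ will be chosen small. Then the singular values of $T_t$ are at least $1/2$. Write a column of $U_t$, with eigenvalue $l$, as $x+y$, where $x$ is its projection onto the range of $Q_t$. We have $\|x\|\ge1/2$, $\|x\|_\infty\le M/\sqrt n$, $\|y\|_\infty\le e_n$, and
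$$Bx=(l-\gamma_t)x+ly-Sy-By.$$
Taking the inner product with $x$ gives $|l-\gamma_t|\le C(a_n+n^{3/2}e_n)\le Cn$. The entries of $S$ are bounded. So the $n$th coordinate of the same identity, over all columns, gives
$$\sqrt n\,\|(BQ_t)(n)\|\le C\Big(a_n+n^{3/2}e_n+\sqrt n\,e_n\sum_j|b_{nj}|\Big).\tag{A.18}$$

Let $\mathcal E_n$ be the event that exactly one $j<n$ has $|b_{nj}|>La_n$ and that, for this $j$,
$$\sum_{k\ne j}|b_{nk}|\le C_2n,\qquad \sqrt n\,\Big\|\sum_{k\ne j}b_{nk}Q_t(k)\Big\|\le C_2a_n.$$
We have $n\mathbb P(|X|>La_n)\to0$. Use Markov's inequality, and Chebyshev's inequality when the variance is finite. For a large $C_2$ independent of $L$, they give $\mathbb P(\mathcal E_n)\ge\frac12(n-1)\mathbb P(|X|>La_n)$ eventually. The $\mathcal E_n$ are independent, so infinitely many occur almost surely.

On $\mathcal E_n$, (3.3) and (A.18) give
$$|b_{nj}|/M\le C\big(a_n+n^{3/2}e_n+c_0|b_{nj}|\big).$$
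For small $c_0$, the last term can be absorbed. Thus, almost surely, for every integer $L$,
$$e_n\ge\min\big\{c_0n^{-1/2},\ (cL-1)a_nn^{-3/2}\big\}\quad\text{infinitely often}.$$
This excludes the stated rate.

(iii) By (3.2), (A.14) and (A.17), $|\gamma_t|e_n=\|BQ_t\|_\infty+o(1)$ almost surely.

Truncate the entries at $n^{0.45}$ and recenter them. Since $\mathbb E|X|^{7/2}<\infty$, the probability that some row has two entries above this level is $O(n^{-0.15})$. Outside that event, the removed entries change $\|BQ_t\|_\infty$ by at most $Mb^*/\sqrt n=o(\sqrt p)$. Recentering and deleting the diagonal change it by $o(1)$.

Each row is now a sum of independent centered vectors of norm $O(n^{-0.05})$, and its covariance has changed by $o(1)$ uniformly. Bernstein's inequality and a fixed fine net of directions give $\|BQ_t\|_\infty\le(\sigma+\varepsilon)\sqrt{2p}$ with probability tending to one.

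For the lower bound, take a set $J$ of $\lfloor n/p^2\rfloor$ rows with $\sigma_i\ge\sigma-\varepsilon$. Project each on its direction of largest variance. By Bernstein's inequality, the columns in $J$ contribute $o(1)$ uniformly, in probability. The remaining sums are independent. By (T4), each exceeds $(1-\varepsilon)(\sigma-2\varepsilon)\sqrt{2p}$ with probability at least $n^{-1+\varepsilon}$. So one of them does, with probability tending to one. Let $\varepsilon\to0$. ∎

*Proof of Theorem 4.1.* Write $U=QT+E$ with $T=Q'U$. If $\lambda\ge C\omega$, Weyl's inequality shows that the $K$ leading eigenvalues have modulus at least $\max(\lambda/2,\|B\|+\rho)$. Theorem 3.1(i) gives $\|E\|_\infty\le C\omega/(\lambda\sqrt n)$.

Since $T'T=I-E'E$, there is an orthogonal matrix $O_1$ with $\|T-O_1\|\le C\omega^2/\lambda^2$. Hence
$$\|U(i)-Q(i)O_1\|\le C\frac{\omega}{\lambda}\,\|Q(i)\|\quad\text{for all }i.$$
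By (2.1), the normalized rows of $QO_1$ coincide within a community and are orthogonal across communities. The claim follows. ∎

## References

[1] Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* **48**.

[2] Auffinger, A., Ben Arous, G. and Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* **45**.

[3] Bhardwaj, A. and Vu, V. (2023). Matrix perturbation: Davis–Kahan in the infinity norm. arXiv:2304.00328.

[4] Cape, J., Tang, M. and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika* **106**.

[5] Chang, J. and Cape, J. (2025). Extreme value theory for singular subspace estimation in the matrix denoising model. arXiv:2507.19978.

[6] Chen, Y., Chi, Y., Fan, J. and Ma, C. (2021). Spectral methods for data science: a statistical perspective. *Found. Trends Mach. Learn.* **14**.

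[7] Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Proc. Algorithmic Learning Theory*.

[8] Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**.

[9] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52**.

[10] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[11] Lei, L. (2019). Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

[12] Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

[13] Liu, Y., Hou, Z., Yao, Z., Bai, Z., Hu, J. and Zheng, S. (2019). Community detection based on the $L_\infty$ convergence of eigenvectors in DCBM. arXiv:1906.06713.

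[14] Pensky, M. (2024). Davis–Kahan theorem in the two-to-infinity norm and its application to perfect clustering. arXiv:2411.11728.

[15] Qi, Y.-C. (1994). On strong convergence of arrays. *Bull. Austral. Math. Soc.* **50**.

[16] Seginer, Y. (2000). The expected norm of random matrices. *Combin. Probab. Comput.* **9**.

[17] Zhong, Y. and Boumal, N. (2018). Near-optimal bounds for phase synchronization. *SIAM J. Optim.* **28**.
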